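# One Random Bit per Step Suffices for Partial Resilient Leader-Follower Consensus in Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers leader-follower consensus over arbitrary time-varying digraphs with $F$-local Byzantine agents. The BP-MSR algorithm of Lee and Panagou makes a subset of the followers converge, but each step requires one communication round per follower and the exchange of real numbers. We show that a superset of those followers converges almost surely, for every convergent reference, when each agent broadcasts only one unacknowledged random bit per step. Safety holds with probability arbitrarily close to one. We assume that the graphs do not depend on the coins, that receivers can tell senders apart, and that memory is unbounded. For an eventually constant reference, accuracy $\epsilon$ is reached with high probability after about $\epsilon^{-\gamma}$ recurrences of the required links, for any chosen $\gamma>2$. No one-bit algorithm achieves $\gamma<2$, and no finite-alphabet algorithm is both safe and convergent with probability one. Finally, our convergent set is the largest that a safe algorithm can guarantee from every starting time without knowing the graphs or the number of leaders, whatever its message size.

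## I. Introduction

In resilient leader-follower consensus, followers must learn a reference held by the leaders while some agents lie. The usual tools are Mean Subsequence Reduced (MSR) algorithms [2]. For time-varying graphs, [3] gives a sufficient condition for all followers to converge, and [4] gives a necessary and sufficient condition for a multi-hop MSR algorithm. Both require connectivity to recur within bounded intervals.

Reliable broadcast is a related problem. The Certified Propagation Algorithm (CPA) accepts a message once $F+1$ neighbors report it [5]. It is optimal among safe algorithms without topology knowledge [6], and it has been adapted to dynamic networks [7]. In distributed estimation, [8] attaches freshness counters to real-valued estimates and includes a Byzantine-resilient variant.

The closest work is that of Lee and Panagou [1], who introduced *partial* consensus for arbitrary graph sequences. Their Bootstrap Percolation and MSR (BP-MSR) algorithm keeps all normal followers safe and makes some of them converge. With $f$ followers, each step uses $f$ rounds of bits and one round of real numbers, all on the same graph.

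One-bit algorithms are known for adversary-free networks that are fixed [9], [10] or connected in every round [11]. Randomization is known to help resilient consensus with integer states [12]. We are not aware of a bounded-message result for the setting of [1], which has two obstacles. First, a sender does not know which of its messages are heard, and these may be arbitrarily sparse, so it cannot send a number digit by digit. Second, followers that have lost contact with the leaders keep obsolete values, and a bounded message has no room for a time stamp.

*Contributions:* Under the model of Section III, we prove the following.

- One bit per agent and step gives almost sure convergence to any convergent reference on an explicit set $\mathcal F_{\mathcal P}$, with safety holding with high probability (Theorem 1). This set contains the convergent set of [1] and does not depend on what the adversaries send.
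- If agents also send their states and the reference is eventually constant, as in [1], then the safety guarantee of [1] holds surely. Moreover, $\mathcal F_{\mathcal P}$ almost surely reaches the reference in finite time, with one round per step (Corollary 1).
- No safe algorithm that is ignorant of the graphs and of the number of leaders guarantees a larger set from every starting time (Theorem 2).
- With finite alphabets, randomness and a positive failure probability are unavoidable (Theorem 3). With one bit, the optimal worst-case exponent of the convergence time is $2$ (Theorems 1 and 4).

## II. Preliminaries

Let $\mathbb G=(\mathcal G[t])_{t\ge0}$ be a sequence of digraphs on a set $\mathcal V$ of $n$ agents, partitioned into leaders $\mathcal L$ and followers $\mathcal F$, with $f=|\mathcal F|$. Agent $i$ has a state $x_i[t]\in\mathbb R$ and in-neighbors $\mathcal N_i[t]$. The adversaries form a set $\mathcal A$, and the agents of $\mathcal M=\mathcal V\setminus\mathcal A$ are *normal*. Write $\mathcal L_{\mathcal M}=\mathcal L\cap\mathcal M\neq\emptyset$ and $\mathcal F_{\mathcal M}=\mathcal F\cap\mathcal M$. Throughout, $\mathcal A$ is **$F$-local**:
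$$|\mathcal N_i[t]\cap\mathcal A|\le F\qquad\text{for all } i\in\mathcal M \text{ and all } t.$$
Normal leaders observe a common reference $f_r[t]$ at time $t$ and set $x_i[t+1]=f_r[t]$.

### A. Bootstrap Percolation

Each step of BP-MSR begins with $f$ rounds of bootstrap percolation. Initially only the leaders are active. In each round, a follower becomes active if at least $2F+1$ in-neighbors report that they already are. Active agents then exchange states, and active followers perform an MSR update. Let $\mathcal F_{\mathcal C}$ be the set of normal followers that are activated at infinitely many steps. This set can depend on the adversaries' reports.

### B. Resilient Consensus

We say that the reference *settles at $t_C$* if, from time $t_C$ on, both $f_r[t]$ and the normal leaders' states equal a constant $C_r$. Let $I_C$ be the convex hull of the normal states at $t_C$. The result that we improve is the following.

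**Theorem ([1, Theorem 1]).** *Suppose that activation reports are binary, the reference settles at $t_C$, and the normal agents run BP-MSR for $t\ge t_C$. Then $x_i[t]\in I_C$ for all $i\in\mathcal F_{\mathcal M}$ and $t\ge t_C$, and $x_i[t]\to C_r$ for all $i\in\mathcal F_{\mathcal C}$.*

## III. Problem Statement

**Assumption 1.** The following hold throughout.

- The normal agents start at a common time $t_0$. They have unbounded memory and independent private coins.
- Messages are broadcast, and a sender is not told who receives them. A receiver can consistently tell senders apart, but is not told which are leaders.
- $\mathbb G$, $\mathcal A$ and $f_r$ are fixed before any coin is tossed.
- Adversaries may send different messages to different agents. They know everything except the outcomes of future coin tosses.

An adversary that sends no valid message to $i$ at time $t$ is treated as absent from $\mathcal N_i[t]$. BP-MSR needs no coins, stored messages or persistent sender labels. These are the resources that we trade for communication.

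**Definition 1 (persistent followers).** Let $\mathcal P_0=\mathcal L_{\mathcal M}$ and
$$\mathcal P_{h+1}=\mathcal P_h\cup\{i\in\mathcal F_{\mathcal M}:\ |\mathcal N_i[t]\cap\mathcal P_h|\ge F+1\text{ for infinitely many }t\}.$$
Let $D\le f$ be the least index with $\mathcal P_{D+1}=\mathcal P_D$. The set of **persistent followers** is $\mathcal F_{\mathcal P}=\mathcal P_D\setminus\mathcal P_0$.

This is a recurrent version of the level orderings used for CPA [7]. Put $\mathcal U=\mathcal F_{\mathcal M}\setminus\mathcal F_{\mathcal P}$. By definition, there is a time $T$ such that
$$|\mathcal N_u[t]\cap\mathcal P_D|\le F\qquad\text{for all }u\in\mathcal U,\ t\ge T. \tag{1}$$

Links may be arbitrarily rare, so we measure time by their recurrences. For $i\in\mathcal P_h\setminus\mathcal P_{h-1}$, the pigeonhole principle gives a set $\mathcal S_i\subseteq\mathcal P_{h-1}$ of size $F+1$ such that $\mathcal S_i\subseteq\mathcal N_i[t]$ infinitely often. Fix any such sets. The agents do not know them.

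**Definition 2 (epoch).** An **epoch** is a nonempty interval of steps in which every $i\in\mathcal F_{\mathcal P}$ has $\mathcal S_i\subseteq\mathcal N_i[t]$ at least once. Let $s[t]$ be the largest number of disjoint epochs in $[t_0,t)$. Let $\nu[t]$ be one plus the number of steps in $[t_0,t)$ whose graph has an edge.

**Problem 1.** Determine which followers can safely be made to converge, how short the messages can be, and how many epochs are then needed.

## IV. Partial Consensus with One-Bit Messages

In our Coin-Bias Certified Propagation (CB-CP) algorithm, the leaders describe the history of the reference by one growing word. Every agent tosses a coin whose bias encodes the part of this word that it knows. A bias can be estimated from any long enough subsequence of tosses, however sparse. A disconnected follower merely knows a shorter prefix, so it does not contradict the others.

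The algorithm combines several known ideas. The word comes from a zooming quantizer [13], and coding by a bias is used for permutation channels [14]. The threshold $F+1$ is that of CPA [5], and word length plays the role of the freshness index of [8]. The additional difficulty is that a relay's bias changes while it is being estimated, at times that the adversaries can influence.

**Words.** Fix an integer $K\ge3$ and $\delta\in(0,1)$, and let $\beta=2K+3$. Words have letters in $\{0,\dots,K\}$. We write $w|_k$ for the first $\min(k,|w|)$ letters of $w$. Each word defines a closed interval $J(w)$:

- The empty word defines $[0,1]$.
- For $d\ge1$, $J(wd)$ is the $d$-th of the $K$ equal parts of $J(w)$.
- $J(w0)$ has the same center as $J(w)$ and twice its length.

Let $J^*(w)$ be the interval of the word obtained by deleting the trailing zeros of $w$. If no letter remains, let $J^*(w)=\mathbb R$.

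**Biases.** Define
$$p(w)=\sum_{r=1}^{|w|}2(w_r+1)\beta^{-r}\in[0,1),\qquad W_k(w)=\Big(p(w)-\tfrac12\beta^{-k},\ p(w)+\tfrac32\beta^{-k}\Big).$$
The base-$\beta$ digits $2(w_r+1)$ are even, nonzero and at most $\beta-1$. Hence
$$0\le p(w)-p(w|_k)\le\beta^{-k}. \tag{2}$$
Also, the numbers $\beta^kp(u)$ with $|u|\le k$ are distinct even integers, so
$$\text{the open intervals }W_k(u),\ |u|\le k,\text{ are pairwise disjoint.} \tag{3}$$

**Decoding.** Let
$$B(k,m)=\big\lceil 2\beta^{2k}\ln(4m^4/\delta)\big\rceil.$$
Let $m=m_{ij}[t]$ be the number of bits that $i$ has received from $j$ during $[t_0,t]$. For each $k\ge1$ with $(k+1)B(k,m)\le m$, follower $i$ splits the latest $(k+1)B(k,m)$ of these bits into $k+1$ consecutive blocks of equal size. We call these the *$(k,m)$-blocks*. Agent $j$ **vouches** for a word $z$ of length $k$ if these blocks exist and all their means lie in $W_k(z)$.

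---

**Algorithm 1: CB-CP** (agent $i$, step $t\ge t_0$, with $w_i[t_0]$ empty)

1. Broadcast a fresh random bit $b_i[t]$ that equals $1$ with probability $p(w_i[t])$.
2. If $i$ is a leader:
   - Set $x_i[t+1]=f_r[t]$.
   - Form $w_i[t+1]$ by appending the least $d\ge1$ with $f_r[t]\in J(w_i[t]d)$, or $0$ if there is no such $d$.
3. If $i$ is a follower:
   - Store the bits just received.
   - If at least $F+1$ members of $\mathcal N_i[t]$ vouch for a common word longer than $w_i[t]$, let $w_i[t+1]$ be a longest such word. Otherwise let $w_i[t+1]=w_i[t]$.
   - Let $x_i[t+1]$ be the point of $J^*(w_i[t+1])$ nearest to $x_i[t]$.

---

The algorithm uses only the parameters $F$, $K$ and $\delta$. Every change of a normal agent's word strictly increases its length.

### A. Analysis of the CB-CP Algorithm

All normal leaders write the same infinite word $\omega$, and they hold $\omega|_k$ at time $t_0+k$.

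**Lemma 1.** *Let $J_k=J^*(\omega|_k)$.*

1. *Either $J_k=\mathbb R$, or $J_k$ contains $f_r[\tau]$ for some $\tau\in[t_0,t_0+k)$.*
2. *If $f_r[t]\to C_r$, then $e_k:=\sup_{y\in J_k}|y-C_r|\to0$.*
3. *If $f_r$ is eventually constant, there is an integer $k_0\ge0$ such that $e_k\le K^{k_0-k}$ for all $k>k_0$. If $f_r[t]=C_r\in[0,1]$ for all $t\ge t_0$, we can take $k_0=0$.*

*Proof.* A nonzero letter selects an interval containing the current reference, which proves the first claim.

A convergent reference is bounded, so every run of zeros ends. Let the $q$-th nonzero letter be written at time $\tau_q$ and give an interval of length $\lambda_q$. Put $\rho_q=\sup_{t\ge\tau_q}|f_r[t]-f_r[\tau_q]|$, which tends to $0$.

If exactly $a$ zeros follow that letter, then $\lambda_{q+1}=2^a\lambda_q/K$. When $a\ge1$, the last zero was written because the reference lay outside an interval containing all points within $(2^{a-1}-1)\lambda_q/2$ of $f_r[\tau_q]$. Therefore $2^a\lambda_q\le2\lambda_q+4\rho_q$, and this also holds when $a=0$. Thus
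$$\lambda_{q+1}\le(2\lambda_q+4\rho_q)/K.$$
Since $K\ge3$, we get $\lambda_q\to0$. The $q$-th interval contains $f_r[\tau_q]$, which tends to $C_r$, so the second claim follows.

Finally, once the reference is constant and lies in the current interval, every further letter is nonzero. Each such letter keeps $C_r$ in the interval and divides its length by $K$. This gives the third claim. ∎

Consider a $(k,m)$-block on a link from a normal agent $j$ to a normal follower. Call it *inaccurate* if its mean differs by at least $\beta^{-k}/2$ from the average of $p(w_j[t])$ over its reception times. Let $\Lambda$ be the supremum of $k$ over all inaccurate blocks in the execution, with $\Lambda=0$ if there are none.

**Lemma 2.** *For every adversary strategy, $\Lambda<\infty$ almost surely, and $\Pr(\Lambda=0)\ge1-n^2\delta$.*

*Proof.* We use the Azuma–Hoeffding inequality [16]. It states that if $B$ martingale differences each lie, given the past, in an interval of length one, then their mean has absolute value at least $a$ with probability at most $2e^{-2Ba^2}$.

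On a link between normal agents, the reception times of each block are determined by $\mathbb G$. The variables $b_j[t]-p(w_j[t])$ at those times are martingale differences of this kind. So a given $(k,m)$-block is inaccurate with probability at most
$$2\exp\big(-B(k,m)\beta^{-2k}/2\big)\le\delta/(2m^4).$$
Since $k+1\le m$, each link has at most $m^2$ blocks for each $m$. The expected number of inaccurate blocks is therefore at most $n^2\sum_{m\ge1}\delta/(2m^2)<n^2\delta$. Both claims follow. ∎

An average of the biases of several true prefixes can resemble the bias of a false word. The next lemma shows that using $k+1$ blocks prevents this. It also shows that early errors cannot produce ever longer false words.

**Lemma 3.** *Every word of length greater than $\Lambda$ held by a normal agent is a prefix of $\omega$.*

*Proof.* The claim holds for leaders, and for all normal agents at $t_0$. Assume it through time $t$, and suppose that a normal follower adopts a word $z$ of length $k>\Lambda$ at step $t$. By $F$-locality, some normal agent $j$ vouches for $z$.

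Consider the truncation $w_j[\tau]|_k$ for $t_0\le\tau\le t$. Once $|w_j[\tau]|\ge k$, it equals $\omega|_k$ by the induction hypothesis. Hence it changes only when a word of length less than $k$ is replaced by a longer word. This happens at most $k$ times.

The $k+1$ blocks occupy disjoint time intervals, so on one of them the truncation is a constant word $u$. That block is accurate because $k>\Lambda$. By (2), its mean lies in $W_k(u)$. Its mean also lies in $W_k(z)$, so $u=z$ by (3). Thus $j$ held a word of length at least $k$ that begins with $z$. By the induction hypothesis, $z=\omega|_k$. ∎

**Lemma 4.** *Let $k>\Lambda$ and $i\in\mathcal F_{\mathcal P}$, and suppose that $|w_j[\tau]|\ge k$ for all $j\in\mathcal S_i$. Let $t\ge\tau$ satisfy $\mathcal S_i\subseteq\mathcal N_i[t]$. If $i$ received at least $(k+1)B(k,m_{ij}[t])$ bits from each $j\in\mathcal S_i$ during $[\tau,t]$, then $|w_i[t+1]|\ge k$.*

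*Proof.* By Lemma 3, each $j\in\mathcal S_i$ holds an extension of $\omega|_k$ throughout $[\tau,t]$. Its $(k,m_{ij}[t])$-blocks lie in this interval and are accurate, so by (2) it vouches for $\omega|_k$. Since $|\mathcal S_i|=F+1$, follower $i$ either adopts a word of length at least $k$ or already holds one. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\mathbb G$ be arbitrary, and let $\mathcal A$ be $F$-local. If the normal agents run CB-CP from time $t_0$, the following hold for all initial states and every adversary strategy.*

1. *(Safety.) On an event of probability at least $1-n^2\delta$,*
$$x_i[t]\in\operatorname{conv}\{x_i[t_0],f_r[t_0],\dots,f_r[t-1]\}\qquad\text{for all }i\in\mathcal F_{\mathcal M},\ t\ge t_0.$$
2. *(Convergence.) If $f_r[t]\to C_r$, then almost surely $x_i[t]\to C_r$ for all $i\in\mathcal F_{\mathcal P}$.*
3. *(Rate.) Let $f_r$ be eventually constant, and let $\gamma>2\log_K(2K+3)$. On the event of the first claim, for all $i\in\mathcal F_{\mathcal P}$, $\epsilon\in(0,1)$ and $t\ge t_0$,*
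$$s[t]\ \ge\ c\,D\,\epsilon^{-\gamma}\ln\frac{2\nu[t]}{\delta}\quad\Longrightarrow\quad|x_i[t]-C_r|\le\epsilon. \tag{4}$$
*The constant $c$ depends only on $K$, $\gamma$ and the integer $k_0$ of Lemma 1. In particular, one constant serves all constant references in $[0,1]$.*

*Proof.* **First Claim:** We use the event $\Lambda=0$, whose probability is bounded in Lemma 2. By Lemma 3, $w_i[t+1]=\omega|_k$ for some $k$. Also $k\le t-t_0$, because decoding $k\ge1$ letters requires at least $k+1$ bits from one sender.

By Lemma 1, $J^*(w_i[t+1])$ is either $\mathbb R$ or an interval containing a past reference value $f_r[\tau]$. In the first case $x_i$ does not move. In the second case $x_i[t+1]$ lies between $x_i[t]$ and $f_r[\tau]$. Induction on $t$ proves the claim.

**Second Claim:** Almost surely $\Lambda<\infty$. Fix $k>\Lambda$. We show by induction on $h$ that every member of $\mathcal P_h$ eventually holds a word of length at least $k$. This is clear for $h=0$.

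Suppose it holds for $\mathcal P_{h-1}$ from time $\tau$ on, and let $i\in\mathcal P_h\setminus\mathcal P_{h-1}$. Along the infinitely many $t$ with $\mathcal S_i\subseteq\mathcal N_i[t]$, we have $m_{ij}[t]\to\infty$ for every $j\in\mathcal S_i$. At most $\tau-t_0$ of these bits arrived before $\tau$, while $(k+1)B(k,m)=O(\log m)$. So Lemma 4 eventually applies, which completes the induction.

Hence $|w_i[t]|\to\infty$ for every $i\in\mathcal F_{\mathcal P}$, and by Lemma 3 the word $w_i[t]$ is eventually a prefix of $\omega$. Since $x_i[t]\in J^*(w_i[t])$, Lemma 1 gives $x_i[t]\to C_r$.

**Third Claim:** We may assume $\mathcal F_{\mathcal P}\ne\emptyset$, so $D\ge1$. Let $\Lambda=0$, and put
$$k=k_0+\lceil\log_K(1/\epsilon)\rceil,\qquad Q=(k+1)B(k,\nu[t]).$$
Suppose that $s[t]\ge k+DQ$, and list that many disjoint epochs in order. After the first $k$ epochs, the normal leaders hold words of length at least $k$.

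Suppose that all of $\mathcal P_{h-1}$ hold such words after $k+(h-1)Q$ epochs. During the next $Q$ epochs, each $i\in\mathcal P_h\setminus\mathcal P_{h-1}$ hears all of $\mathcal S_i$ at $Q$ or more steps. Lemma 4 applies at the $Q$-th such step, since no link carries more than $\nu[t]$ bits before time $t$.

By induction, $|w_i[t]|\ge k$ for all $i\in\mathcal F_{\mathcal P}$. Lemmas 1 and 3 then give $|x_i[t]-C_r|\le K^{k_0-k}\le\epsilon$. It remains to bound $k+DQ$. We have
$$\beta^{2k}\le\beta^{2k_0+2}\epsilon^{-2\log_K\beta},\qquad \ln(4\nu[t]^4/\delta)\le4\ln(2\nu[t]/\delta).$$
The factor $k+1$ grows only logarithmically in $1/\epsilon$, and $\gamma>2\log_K\beta$. Therefore $k+DQ\le cD\epsilon^{-\gamma}\ln(2\nu[t]/\delta)$ for some $c=c(K,\gamma,k_0)$. ∎

**Remark 1.** Since $2\log_K(2K+3)\to2$ as $K\to\infty$, every $\gamma>2$ is attainable. Given an upper bound on $n$, the failure probability can be made arbitrarily small. If $t_0=t_C$, the hull in the first claim lies in $I_C$. The constant $c$ grows exponentially with $k_0$, so (4) is weak when the reference changes for a long time after $t_0$.

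We next allow agents to send their states, as they do in [1]. Each agent broadcasts $(x_i[t],b_i[t])$, and each follower runs Algorithm 1 on an auxiliary variable $y_i$ in place of $x_i$. Its *candidates* are $x_i[t]$ and every value sent to it at step $t$ by at least $F+1$ in-neighbors. It sets $x_i[t+1]$ to a candidate nearest to $y_i[t+1]$.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that this variant is used and that the reference settles at $t_C\ge t_0$. Then $x_i[t]\in I_C$ for all $i\in\mathcal F_{\mathcal M}$ and $t\ge t_C$, for every outcome of the coins. Almost surely, $x_i[t]=C_r$ for all $i\in\mathcal F_{\mathcal P}$ and all sufficiently large $t$.*

*Proof.* By $F$-locality, every candidate is the current state of a normal agent. So from $t_C$ on, all normal states lie in the finite set $X=\{x_j[t_C]:j\in\mathcal M\}\subseteq I_C$.

By Theorem 1, almost surely there is a time after which $C_r$ is the unique point of $X$ nearest to $y_i$, for every $i\in\mathcal F_{\mathcal P}$. From then on, such a follower takes $C_r$ whenever it is a candidate, and keeps it. Once all of $\mathcal S_i$ hold $C_r$, it is a candidate at the next step with $\mathcal S_i\subseteq\mathcal N_i[t]$. Induction over the sets $\mathcal P_h$ finishes the proof. ∎

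### B. Convergent Set Analysis

We first compare $\mathcal F_{\mathcal P}$ with the convergent set of BP-MSR.

**Proposition 1.** *For every behavior of the adversaries under BP-MSR, $\mathcal F_{\mathcal C}\subseteq\mathcal F_{\mathcal P}$.*

*Proof.* Suppose that some member of $\mathcal U$ is activated at a step $t\ge T$. Choose $u\in\mathcal U$ that is activated in the earliest round of that step. Of the in-neighbors that reported activity to $u$, at least $F+1$ are normal. They were active before $u$, so they lie in $\mathcal M\setminus\mathcal U=\mathcal P_D$. This contradicts (1). ∎

**Remark 2.** The one-hop condition of [4] requires that, in each of a sequence of bounded intervals, every nonempty set of normal followers have a member with $F+1$ normal in-neighbors outside the set at some step. By (1), this forces $\mathcal U=\emptyset$, so Theorem 1 gives full consensus in that case. The multi-hop results of [4] use the stronger assumption that each multi-hop neighborhood contains at most $F$ adversaries.

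Now consider algorithms with arbitrary messages and any number of rounds per step. An agent's actions may depend on $F$, $f$, the time, its label, role and initial state, its coins, the messages it receives and, if it is a leader, the reference. In particular, it is given neither the graphs nor the number of leaders.

Call such an algorithm **weakly safe** if, whenever the reference and all normal initial states are $0$, all normal followers remain at $0$ forever with positive probability. We require this for every graph sequence on at most $n+1$ agents, every starting time, and every $F$-local adversary set and strategy. BP-MSR is weakly safe, and so is CB-CP when $\delta<(n+1)^{-2}$.

**Theorem 2.** *Fix a weakly safe algorithm, a sequence $\mathbb G$, an $F$-local set $\mathcal A$, and a starting time $t_0\ge T$, with $T$ as in (1). Let the followers start at $0$, and let $f_r\equiv1$. There is an adversary strategy under which, with positive probability, every normal follower outside $\mathcal F_{\mathcal P}$ remains at $0$ forever.*

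*Proof.* We adapt the role-exchange argument of [6]. Obtain $\mathbb G'$ from $\mathbb G$ by deleting all edges before $t_0$ and all edges from $\mathcal P_D$ to $\mathcal A$. Let every agent run the algorithm on $\mathbb G'$. The leaders in $\mathcal P_D$ use reference $1$, the leaders in $\mathcal A$ use reference and initial state $0$, and all followers start at $0$.

For the agents of $\mathcal M$, this is an execution on $\mathbb G$ with reference $1$, in which the adversaries $\mathcal A$ ignore the messages from $\mathcal P_D$.

Now add an isolated leader with reference and initial state $0$. This affects no other agent. The same process is then an execution with reference $0$ and adversary set $\mathcal P_D$. That set is $F$-local, by (1) and because it has no edges to $\mathcal A$ or to the new leader. All normal agents of this execution start at $0$. By weak safety, all of $\mathcal U$ remain at $0$ with positive probability. ∎

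### C. Limits of Finite-Alphabet Communication

A **star sequence** has $2F+1$ leaders and one normal follower $i$. Each graph is either edgeless or consists of all edges from the leaders to $i$. Steps of the second kind are called *contacts*, and there are infinitely many of them. Without adversaries, $i\in\mathcal F_{\mathcal C}$. With at most $F$ adversarial leaders, $i\in\mathcal F_{\mathcal P}$ and $D=1$.

We take $t_0=0$, $x_i[0]=0$, and a constant reference that is also the leaders' initial state. The leaders receive nothing, so the law of their broadcasts does not depend on the contacts. Both proofs below choose very sparse contacts. They follow the idea behind Aldous's subsequence principle [15], but do not use that theorem.

**Theorem 3.** *Suppose that each agent broadcasts one symbol from a fixed finite alphabet per step. Even without adversaries, no algorithm guarantees, for every star sequence and every constant reference $C\in(0,1]$, that almost surely both $x_i[t]\in[0,C]$ for all $t$ and $x_i[t]\to C$. In particular, no deterministic finite-alphabet algorithm is both safe and convergent on all such instances.*

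*Proof.* Suppose that such an algorithm exists. Let $\sigma_t$ be the tuple of the leaders' symbols at time $t$, taking values in a finite set $\Sigma$. Let $P_C$ be the law of $(\sigma_t)$ under reference $C$.

Take $2^{|\Sigma|}$ distinct references. By weak compactness, there is an infinite set $\mathcal T$ of times along which, for each of these $C$ and each $a\in\Sigma$, the indicator $\mathbf 1\{\sigma_t=a\}$ converges weakly in $L^2(P_C)$ to some $Z_a^C$. These limits are nonnegative, and their sum over $a$ is one.

For each $C$, choose a nonempty $S\subseteq\Sigma$ for which the event
$$\Omega_C=\big\{\{a:Z_a^C>0\}=S\big\}$$
has positive probability. By the pigeonhole principle, two references $C<C'$ have the same $S$.

We choose contacts $t_1<t_2<\cdots$ in $\mathcal T$ so that, for every $r\ge1$,
$$P_C(\Omega_C,\ \sigma_{t_1}=a_1,\dots,\sigma_{t_r}=a_r)>0\qquad\text{for all }a_1,\dots,a_r\in S, \tag{5}$$
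$$P_{C'}(\Omega_{C'},\ \sigma_{t_r}\notin S)\le2^{-r-1}P_{C'}(\Omega_{C'}). \tag{6}$$
Given the earlier contacts, every sufficiently large $t_r\in\mathcal T$ works. Indeed, for $a\in S$ and any event $E\subseteq\Omega_C$ of positive probability, $P_C(E,\sigma_t=a)$ tends to $\mathbb E[\mathbf 1_EZ_a^C]>0$ along $\mathcal T$. Similarly, the left side of (6) tends to $0$.

Given the symbols received so far, the follower's state has the same law under $C$ and $C'$. By (5) and safety under $C$, that state is almost surely at most $C$ as long as all received tuples lie in $S$. By (6), under $C'$ they all lie in $S$ with probability at least $P_{C'}(\Omega_{C'})/2>0$. On this event the follower almost surely fails to converge to $C'$, a contradiction. ∎

**Theorem 4.** *Consider any algorithm in which each agent broadcasts one bit per step. For every $F\ge0$ and every integer $s\ge1$, there are a star sequence, a constant reference $C\in[0,1]$, and a strategy for $F$ adversarial leaders such that, immediately after the $s$-th contact,*
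$$\Pr\Big(|x_i-C|\ge\frac1{112\sqrt s}\Big)\ge\frac14.$$

*Proof.* Let $R=\lceil13\sqrt s\rceil$, $N=4R$ and $\zeta=1/(32s)$. Draw the reference $V$ uniformly from $\{1/N,\dots,N/N\}$. Leader $1$ will be normal. Denote its bits by $b_0,b_1,\dots$, and let $\mathcal H_t$ be the finite $\sigma$-field generated by $V,b_0,\dots,b_{t-1}$.

**Choice of contacts.** Along some infinite set $\mathcal T$, the bits $b_t$ converge weakly in $L^2$ to a variable $Z\in[0,1]$. The bounded martingale $Z_t=\mathbb E[Z\mid\mathcal H_t]$ converges in $L^1$. So there is $\tau_1$ with $\mathbb E|Z_t-Z_{\tau_1}|\le\zeta$ for all $t\ge\tau_1$.

For $r=1,\dots,s$, choose $t_r\ge\tau_r$ in $\mathcal T$ with
$$\mathbb E\big|\mathbb E[b_{t_r}\mid\mathcal H_{\tau_r}]-Z_{\tau_r}\big|\le\zeta,$$
and put $\tau_{r+1}=t_r+1$. Such a time exists by weak convergence, because $\mathcal H_{\tau_r}$ is finite. The contacts are $t_1,\dots,t_s$ and every step after $t_s$.

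**Reduction to $R$ possible coins.** Let $X=(V,b_0,\dots,b_{\tau_1-1})$ and $\mathbf b=(b_{t_1},\dots,b_{t_s})$. The triangle inequality and conditional Jensen's inequality give
$$\mathbb E\big|\Pr(b_{t_r}=1\mid X,b_{t_1},\dots,b_{t_{r-1}})-Z_{\tau_1}\big|\le2\zeta.$$
Replace the bits of $\mathbf b$, from last to first, by bits that are independent Bernoulli$(Z_{\tau_1})$ given $X$. This changes the law of $(X,\mathbf b)$ by at most $2s\zeta=1/16$ in total variation.

Write $Z_{\tau_1}=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Divide this range into $R$ equal cells, let $\theta'$ be the midpoint of the cell containing $\theta$, and put $Y=\sin^2\theta'$. The $s$-fold Bernoulli laws with parameters $\sin^2\theta$ and $\sin^2\theta'$ have Hellinger affinity $\cos^s(\theta-\theta')$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2s}(\theta-\theta')}\le\sqrt s\,|\theta-\theta'|\le\frac{\pi\sqrt s}{4R}<\frac1{16}.$$
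So the true law of $(X,\mathbf b)$ is within $1/8$ of an *ideal* law, in which the bits of $\mathbf b$ are independent Bernoulli$(Y)$ given $X$.

**The attack.** Split the other leaders into two groups of size $F$. A fair coin $\chi\in\{1,2\}$ selects the normal group, and the other group is adversarial. At time $\tau_1$, the adversaries compute $Y$ from $X$ and use fresh randomness to draw $V'$ from the conditional law of $V$ given $Y$. They then simulate normal leaders that have had reference $V'$ since time $0$. No contact has yet occurred, so the follower sees only this simulation.

Define $V_\chi=V$ and $V_{3-\chi}=V'$. Given $(V_1,V_2,\mathbf b)$, the law of the follower's state $x=x_i[t_s+1]$ does not depend on $\chi$.

Under the ideal law, $V$, $V'$ and $\mathbf b$ are independent given $Y$, and $V$ and $V'$ have the same conditional law. Hence $\chi$ is independent of $(V_1,V_2,\mathbf b,x)$. Moreover,
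$$\Pr(V=V')=\sum_{y,v}\Pr(V=v,Y=y)\Pr(V=v\mid Y=y)\le\frac RN=\frac14,$$
because $\Pr(V=v,Y=y)\le1/N$ and $Y$ takes at most $R$ values.

If $V_1\ne V_2$, then $x$ is at distance at least $1/(2N)$ from one of them, and that one is the true reference with conditional probability $1/2$. So $|x-V|\ge1/(2N)$ has probability at least $3/8$ under the ideal law, and at least $1/4$ under the true law. By averaging, the same bound holds for some fixed values of $V$ and $\chi$. Finally, $2N=8R\le112\sqrt s$. ∎

After the $s$-th contact, $s[t]=s$ and $\nu[t]=s+1$. Theorem 4 therefore shows that no one-bit algorithm satisfies (4) with $\gamma<2$, uniformly over constant references in $[0,1]$, with failure probability below $1/4$.

## V. An Example

The inclusion in Proposition 1 can be as strict as possible. Let $F\ge1$. Arrange $F+1$ normal leaders in a line, followed by any positive number of normal followers. Add $F$ adversaries that every normal follower hears at all times. Each normal follower $i$ also hears its $F+1$ predecessors in the line, but only at the times in a set $\mathcal T_i$. These sets are infinite and pairwise disjoint, and otherwise arbitrary.

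*1) Comparison:* Under BP-MSR, a follower can be activated only when all of its $F+1$ predecessors are active. Since the sets $\mathcal T_i$ are disjoint, only the first follower can ever be activated. If the adversaries report that they are inactive, then $\mathcal F_{\mathcal C}=\emptyset$. If the sets $\mathcal T_i$ have unbounded gaps, the bounded-interval hypotheses of [3], [4] also fail. In contrast, the $h$-th follower belongs to $\mathcal P_h$. So $\mathcal F_{\mathcal P}=\mathcal F_{\mathcal M}$, and under CB-CP every normal follower converges almost surely for any convergent reference.

*2) Partial convergence:* Now make one set $\mathcal T_j$ finite. Then $\mathcal F_{\mathcal P}$ consists exactly of the followers preceding $j$, and these still converge. By Theorem 2, no weakly safe algorithm guarantees convergence of any of the others from every starting time.

## VI. Conclusions

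Under Assumption 1, one random bit per agent and step suffices for partial resilient leader-follower consensus to a convergent reference over arbitrary graph sequences. The resulting convergent set contains that of BP-MSR and is maximal in the sense of Theorem 2. Finite alphabets force randomness and a positive failure probability, and the optimal exponent for one-bit messages is $2$. We have not optimized the followers' memory or the dependence of the convergence time on the history of the reference.

## References

[1] H. Lee and D. Panagou, "Partial resilient leader-follower consensus in time-varying graphs," arXiv:2510.01144, 2025.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[3] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, 2020.

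[4] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[5] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *Proc. ACM PODC*, 2004.

[6] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, 2017.

[7] S. Bonomi, G. Farina, and S. Tixeuil, "Reliable broadcast in dynamic networks with locally bounded Byzantine failures," arXiv:1811.01770, 2018.

[8] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[9] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

[10] "Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication," arXiv:2503.15955, 2025.

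[11] T. Blanc, G. A. Di Luna, and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358, 2026.

[12] S. M. Dibaji, H. Ishii, and R. Tempo, "Resilient randomized quantized consensus," *IEEE Trans. Autom. Control*, 2018.

[13] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[14] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, 2020.

[15] D. J. Aldous, "Limit theorems for subsequences of arbitrarily-dependent sequences of random variables," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 40, pp. 59–82, 1977.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
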